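# An Elementary Proof of the Convergence Rate for $l^q$-Coefficient Regularized Regression With Non-i.i.d. Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Guo, Ye and Cai gave a learning rate for kernel least squares with an $l^q$ coefficient penalty, $1\le q\le2$, when the samples are polynomially $\beta$-mixing and not identically distributed. We give a short, self-contained proof. The sample error is controlled by one net of the unit ball and a scalar inequality, and the dependence is removed by replacing one sample at a time. No chaining, Talagrand-type inequality or coupling theorem is used. Our exponent does not depend on $q$, and it is never smaller than the one that the original estimates yield. Under the capacity assumption as printed, we obtain the original theorem for all parameters. Under the intended logarithmic assumption, we obtain it except where a fraction in the published exponent has a negative numerator and a negative denominator. A counterexample shows that the published bound is false in general in that range.

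**INDEX TERMS** Coefficient regularization, $\beta$-mixing, drift error, learning rate, symmetrization.

## I. INTRODUCTION

In least squares regression one estimates the conditional mean of an output from finitely many observations. Let $(X,d)$ be a compact metric space, let $Y=[-M,M]$, and let $\rho$ be a Borel probability measure on $Z=X\times Y$ with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. The target is $f_\rho(x)=\int_Yy\,d\rho(y|x)$, and errors are measured in the norm $\|\cdot\|_{\rho_X}$ of $L^2_{\rho_X}$. A sample $\mathbf z=\{z_i\}_{i=1}^m$, $z_i=(x_i,y_i)$, gives the empirical error
$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and fix $\kappa>0$ with $K(x,x)\le\kappa^2$ on $X$. For $1\le q\le2$ and $\eta>0$, the algorithm under study is
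$$f_{\mathbf z,\eta}\in\arg\min_{f\in\operatorname{span}\{K_{x_i}\}}\{\mathcal E_{\mathbf z}(f)+\eta\,\Omega_{\mathbf z}(f)\},\qquad \Omega_{\mathbf z}(f)=\inf\Big\{\sum_{i=1}^m|\alpha_i|^q: f=\sum_{i=1}^m\alpha_iK_{x_i}\Big\}.\tag{1}$$
Its output is truncated by $\pi_M(v)=\max\{-M,\min\{v,M\}\}$.

For independent samples, rates for (1) were obtained in [2]–[5], among other papers. Guo, Ye and Cai [1] treated samples that are neither independent nor identically distributed, using the framework of Smale and Zhou [6], Pan and Xiao [7], and Guo and Shi [8]. In this framework $z_i$ has distribution $\rho^{(i)}$, with marginal $\rho_X^{(i)}$ and conditional distributions $\rho(\cdot|x)$.

*Definition 1:* Let $\sigma_i^j$ be the $\sigma$-algebra generated by $z_i,\dots,z_j$. The samples are polynomially $\beta$-mixing if, for some $\beta_0,\gamma>0$ and all $k\ge1$,
$$\beta(k):=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma_{j+k}^\infty}|P(A|\sigma_1^j)-P(A)|\le\beta_0k^{-\gamma}.\tag{2}$$

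*Definition 2:* Let $0\le s\le1$ and $\|f\|_{C^s}=\|f\|_\infty+\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$. The marginals converge exponentially if, for some $C>0$, $0<\omega<1$ and all $i\ge1$,
$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C\omega^i.\tag{3}$$

The proof in [1] uses Yu's independent blocks [9], two lemmas from [8], and a uniform concentration inequality [1, Prop. 17] that is stated there without proof. Inequalities of that kind are derived from Talagrand's inequality, local Rademacher averages and chaining. Applying it requires variance, drift and covering estimates for a class of functions of whole blocks.

Two observations let us dispense with this machinery.

1. For every $q$, the penalty dominates a linear function of $\|f\|_K$. If this linear term is kept inside the sample error, the integer multiples of one net of the unit ball serve for all of $\mathcal H_K$. The gain makes up for the absence of chaining, and the same term absorbs the drift.
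2. The positive part of a supremum of sums can be averaged over residue classes of indices, and it changes little when one sample changes. Definition 1 therefore reduces the problem directly to independent samples.

The individual devices have earlier sources. The comparison with kernel ridge regression is the argument behind the hypothesis error bound of Feng and Lv [3]; see also [2]. The drift estimate follows [6], [7]. Symmetrization with a negative quadratic term is the offset method of Liang, Rakhlin and Sridharan [10]; see [11, Ch. 11] for a precursor and [12] for its use with exponential moments. Keeping the penalty in a bound for truncated functions is familiar from [13]. Averaging over residue classes goes back to Hoeffding [14], and comparing tails through positive parts appears in Panchenko [15]. Barrera and Gobet [16] use such subsamples for nonstationary $\beta$-mixing regression, together with Berbee's coupling and a union bound. With $a$ classes, a union bound costs $m\beta(a)$ in confidence, whereas the theorem of [1] allows only $(m/a)\beta(a)$.

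Section II contains the results and the error decomposition. Sections III–V bound the individual errors, Section VI combines them, and Section VII concludes. The Appendix gives the counterexample, which plays no part in the proof of the rate.

## II. MAIN RESULT AND ERROR DECOMPOSITION

We use the hypotheses of [1]. For all $x,x'\in X$,
$$\|K_x-K_{x'}\|_K\le\kappa_s\,d(x,x')^s,\qquad\|\rho(\cdot|x)-\rho(\cdot|x')\|_{(C^s(Y))^*}\le C_\rho\,d(x,x')^s.\tag{4}$$
With $L_Kf=\int_XK_xf(x)\,d\rho_X(x)$, the regularity condition is
$$L_K^{-r}f_\rho\in L^2_{\rho_X}\quad\text{for some }r>0.\tag{5}$$
Condition (5) persists when $r$ decreases, and the rate in [1] is the same for all $r\ge1/2$. We therefore replace $r$ by $\min\{r,1/2\}$ and assume $0<r\le1/2$ throughout.

Let $B_1$ be the unit ball of $\mathcal H_K$. Let $\mathcal N_2(B_1,\epsilon)$ be the supremum, over all $n$ and $x_1,\dots,x_n\in X$, of its $\epsilon$-covering number in the seminorm $(\frac1n\sum_if(x_i)^2)^{1/2}$. The capacity assumption is that, for some $0<p<2$,
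$$\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p},\qquad\epsilon>0.\tag{6}$$
In [1, Eq. (13)] the logarithm is missing, although the proof there uses (6). The printed bound, even if required only for $\epsilon\le1$, implies (6) with every positive exponent in place of $p$.

Constants never depend on $m$ or $\delta$, and $A\lesssim B$ means that $A$ is at most a constant times $B$.

*Theorem 3:* Assume (2)–(6). Let $0<\zeta<\gamma/(\gamma+1)$ and
$$0<\vartheta\le\min\Big\{\zeta,\ \frac1{1+2r},\ \frac{\zeta}{2r+p(1+2r)}\Big\}.\tag{7}$$
Put $\lambda=m^{-\vartheta}$ and $\eta=m^{q-1}\lambda^{q+2r}$. If $0<\delta<1$ and
$$m\ge(4\beta_0/\delta)^{1/((\gamma+1)(1-\zeta)-1)},\tag{8}$$
then with confidence $1-\delta$,
$$\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2\le\widetilde D\,m^{-2r\vartheta}\log(8/\delta).\tag{9}$$

Theorem 7 of [1] asserts (9), for a suitable $\eta=\eta(m)$ and under the further condition $m\ge8^{1/\zeta}$, with $2r\vartheta$ replaced by
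$$\theta(r)=2r\min\Big\{\frac{2q}{2qr+3q+4r},\ \frac{2(\zeta-p)}{4r-p},\ \zeta\Big\}.\tag{10}$$
This formula presupposes $p\neq4r$. At $r=1/2$ it is the exponent given in [1] for $r\ge1/2$.

*Corollary 4:*

(a) With the capacity assumption as printed in [1], Theorem 7 of [1] holds for all parameters.

(b) With the weaker assumption (6), it holds unless $p>\max\{\zeta,4r\}$. In particular, it always holds for regularity at least $1/2$.

(c) With (6), and for all parameters, (9) holds with every exponent that the final estimates [1, Eqs. (46), (47), (49)] can produce.

The exception in (b) arises in the last optimization step of [1], and no proof can remove it.

*Proposition 5:* With the capacity assumption (6), Theorem 7 of [1] is false for $q=1$, $\gamma=1/2$, $\zeta=0.33$, $r=0.49$ and $p=1.98$, however $\eta$ is chosen.

To decompose the error, put $g_f(z)=(f(x)-y)^2-(f_\rho(x)-y)^2$ and
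$$V(f)=\|f-f_\rho\|_{\rho_X}^2,\qquad V_m(f)=\frac1m\sum_{i=1}^m\mathbb Eg_f(z_i),\qquad V_{\mathbf z}(f)=\frac1m\sum_{i=1}^mg_f(z_i).$$
Note that $\mathbb Eg_f(z_i)=\int(f-f_\rho)^2d\rho_X^{(i)}\ge0$. We abbreviate
$$\hat f=f_{\mathbf z,\eta},\qquad\pi=\pi_M,\qquad t=\log(4/\delta)>1,\qquad\tau=\lambda^{1+2r}/\kappa,\qquad J(f)=\tau(1+\|f\|_K).$$
For the function $f_\lambda\in\mathcal H_K$ chosen in Section III, we have the identity
$$V_m(\pi\hat f)+J(\hat f)=\mathcal S_1+2\mathcal S_2+2\mathcal H+4V_m(f_\lambda),\tag{11}$$
where
$$\begin{aligned}\mathcal S_1&=V_m(\pi\hat f)-2V_{\mathbf z}(\pi\hat f)-J(\hat f),\\ \mathcal S_2&=V_{\mathbf z}(f_\lambda)-2V_m(f_\lambda),\\ \mathcal H&=\mathcal E_{\mathbf z}(\pi\hat f)+J(\hat f)-\mathcal E_{\mathbf z}(f_\lambda).\end{aligned}$$
Here $\mathcal S_1$ and $\mathcal S_2$ are sample errors and $\mathcal H$ is the hypothesis error. The approximation error is $V(f_\lambda)$, and the drift error is the difference between $V$ and $V_m$. The hypotheses of Theorem 3 are in force in Sections III–V.

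## III. ESTIMATES FOR THE APPROXIMATION AND HYPOTHESIS ERROR

*Proposition 6:* There is a nonrandom $f_\lambda\in\mathcal H_K$ with $V(f_\lambda)+\lambda\|f_\lambda\|_K^2\lesssim\lambda^{2r}$.

*Proof:* Let $\mu_j$ be the positive eigenvalues of $L_K$, with $L^2_{\rho_X}$-orthonormal eigenfunctions $e_j=\mu_j^{-1}L_Ke_j\in\mathcal H_K$. The reproducing property gives $\langle e_j,e_k\rangle_K=\mu_j^{-1}\langle e_j,e_k\rangle_{\rho_X}$. By (5), $f_\rho=\sum_j\mu_j^rv_je_j$ in $L^2_{\rho_X}$ with $\sum_jv_j^2<\infty$. Take $f_\lambda=\sum_{\mu_j>\lambda}\mu_j^rv_je_j$. Since $r\le1/2$,
$$V(f_\lambda)+\lambda\|f_\lambda\|_K^2=\sum_{\mu_j\le\lambda}\mu_j^{2r}v_j^2+\lambda\sum_{\mu_j>\lambda}\mu_j^{2r-1}v_j^2\le\lambda^{2r}\sum_jv_j^2.\qquad\blacksquare$$

As $\lambda\le1$, it follows that
$$(1+\|f_\lambda\|_K)^2\lesssim\lambda^{2r-1}.\tag{12}$$

*Proposition 7:* For every sample, $\mathcal H\lesssim\lambda^{2r}$.

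*Proof:* Let $\tilde f$ minimize $\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2$ over $\mathcal H_K$. The gradient vanishes at $\tilde f$, so $\tilde f=(\lambda m)^{-1}\sum_i(y_i-\tilde f(x_i))K_{x_i}$. Comparison with $f=0$ gives $\mathcal E_{\mathbf z}(\tilde f)\le M^2$. Since $q\le2$,
$$\eta\,\Omega_{\mathbf z}(\tilde f)\le\eta(\lambda m)^{-q}m\,\mathcal E_{\mathbf z}(\tilde f)^{q/2}\le M^q\lambda^{2r}.$$
Truncation does not increase $\mathcal E_{\mathbf z}$, so the minimality of $\hat f$ and $\tilde f$ gives
$$\mathcal E_{\mathbf z}(\pi\hat f)+\eta\,\Omega_{\mathbf z}(\hat f)\le\mathcal E_{\mathbf z}(\tilde f)+M^q\lambda^{2r}\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2+M^q\lambda^{2r}.$$
On the other hand, $\|\sum_i\alpha_iK_{x_i}\|_K\le\kappa\sum_i|\alpha_i|$. Hölder's inequality and the bound $v^q\ge v-1$ for $v\ge0$ give
$$\eta\,\Omega_{\mathbf z}(\hat f)\ge\lambda^{2r}(\lambda\|\hat f\|_K/\kappa)^q\ge\tau\|\hat f\|_K-\lambda^{2r}.$$
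Hence $\mathcal H\le\lambda\|f_\lambda\|_K^2+(M^q+1)\lambda^{2r}+\tau\lesssim\lambda^{2r}$. ∎

## IV. ESTIMATES FOR THE DRIFT ERROR

*Proposition 8:* We have $V(\pi\hat f)\lesssim V_m(\pi\hat f)+J(\hat f)$ and $V_m(f_\lambda)\lesssim\lambda^{2r}$.

*Proof:* The first part of (4) gives $\|f\|_{C^s}\le(\kappa+\kappa_s)\|f\|_K$ on $\mathcal H_K$. The second part, tested on $y\mapsto y$, gives $\|f_\rho\|_{C^s}<\infty$. Since $\|h^2\|_{C^s}\le2\|h\|_\infty\|h\|_{C^s}$, summing (3) over $i$ yields
$$|V(f)-V_m(f)|\lesssim m^{-1}\|f-f_\rho\|_\infty\|f-f_\rho\|_{C^s}.$$
(For $s=0$, (3) is a total variation bound, so continuity of $f_\rho$ is not needed.)

By (7), $m^{-1}\le\lambda^{1+2r}$. Truncation does not increase the $C^s$ norm, so for $f=\pi\hat f$ the right side is $\lesssim m^{-1}(1+\|\hat f\|_K)\lesssim J(\hat f)$. For $f=f_\lambda$ it is $\lesssim m^{-1}\lambda^{2r-1}\le\lambda^{2r}$ by (12), and Proposition 6 finishes the proof. ∎

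## V. ESTIMATES FOR THE SAMPLE ERROR

Let $\mathbf z^*$ have independent entries $z_i^*\sim\rho^{(i)}$ and be independent of $\mathbf z$. The oscillation of a function is its supremum minus its infimum.

*Lemma 9:* Let $\varphi_{f,i}$, for $f$ in a countable set and $1\le i\le m$, be measurable functions on $Z$ that are uniformly bounded above and have oscillation at most 1. Put $U_I(\mathbf z)=\sup_f\sum_{i\in I}\varphi_{f,i}(z_i)$. Suppose that $\Lambda\ge0$ and $\mathbb Ee^{U_I(\mathbf z^*)}\le e^\Lambda$ for all nonempty $I\subset\{1,\dots,m\}$. Then with confidence $1-\delta/2$,
$$\frac1mU_{\{1,\dots,m\}}(\mathbf z)\le2m^{-\zeta}(\Lambda+t+1).$$

*Proof:* Let $a=\lceil m^{1-\zeta}\rceil$, and let $I$ be one of the $a$ residue classes modulo $a$ in $\{1,\dots,m\}$. The function $F_I=(U_I-\Lambda-t)_+$ has oscillation at most 1 in each variable.

Replace $z_i$ by $z_i^*$ for $i\in I$, one index at a time, starting from the largest. When $z_i$ is replaced, the other arguments of $F_I$ are either starred or $\sigma_1^{i-a}$-measurable. Hence $\mathbb EF_I$ changes by at most the expected total variation distance between $\rho^{(i)}$ and the law of $z_i$ given $\sigma_1^{i-a}$. This is at most $\beta(a)$. Replacing the smallest index costs nothing, and $|I|-1\le m/a$. Using $v_+\le e^v$, (2) and (8), we get
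$$\mathbb EF_I(\mathbf z)\le\mathbb EF_I(\mathbf z^*)+\frac ma\beta(a)\le e^{-t}+\beta_0m^{1-(\gamma+1)(1-\zeta)}\le\frac\delta2.$$
By Markov's inequality, the average of $F_I(\mathbf z)$ over the $a$ classes is at most 1 with confidence $1-\delta/2$. On that event,
$$U_{\{1,\dots,m\}}\le\sum_IU_I\le a(\Lambda+t+1).$$
Finally, $a\le2m^{1-\zeta}$. ∎

It remains to bound two exponential moments for independent samples.

*Proposition 10:* With confidence $1-\delta/2$, $\mathcal S_2\lesssim\lambda^{2r}t$.

*Proof:* Put $g=g_{f_\lambda}=(f_\lambda-f_\rho)(f_\lambda+f_\rho-2y)$ and $B=2(\|f_\lambda\|_\infty+3M)^2$. Then $|g|\le B/2$, and $\mathbb Eg^2\le B\,\mathbb Eg$ under each $\rho^{(i)}$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb Ee^{g/B}\le1+2\mathbb Eg/B\le e^{2\mathbb Eg/B}.$$
Thus Lemma 9 applies, with $\Lambda=0$, to the single sequence $\varphi_i=(g-2\mathbb Eg(z_i))/B$. It gives $\mathcal S_2\le2Bm^{-\zeta}(t+1)$. Now $B\lesssim\lambda^{2r-1}$ by (12), and $m^{-\zeta}\le\lambda$ by (7). ∎

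*Proposition 11:* With confidence $1-\delta/2$, $\mathcal S_1\lesssim\lambda^{2r}t$.

*Proof:* Let $c=1/(242M^2)$ and
$$\varphi_{f,i}(z)=c\{\mathbb Eg_{\pi f}(z_i)-2g_{\pi f}(z)-J(f)\},\qquad f\in\mathcal H_K.$$
As $|g_{\pi f}|\le4M^2$, these functions are uniformly bounded above and have oscillation at most 1. They are continuous in $f$ and $\mathcal H_K$ is separable, so suprema over $f$ may be taken over a countable set. We bound $\mathbb Ee^{U_I(\mathbf z^*)}$ for a set $I$ of size $n\ge1$.

For $z=(x,y)$ write $h=\pi f(x)-f_\rho(x)$ and $\xi=y-f_\rho(x)$, so that $g_{\pi f}(z)=h^2-2\xi h$. Define $h',\xi'$ in the same way from a second point $z'$. All four numbers lie in $[-2M,2M]$. Set
$$\psi_f(z,z')=h'^2-4\xi'h'-2h^2+4\xi h=\Delta-\tfrac12(h^2+h'^2),$$
where $\Delta=(4\xi h-\frac32h^2)-(4\xi'h'-\frac32h'^2)$. Exchanging $z$ and $z'$ changes the sign of $\Delta$. Also $|\Delta|\le11M(|h|+|h'|)$, so $c\Delta^2\le h^2+h'^2$. From $\cosh v\le e^{v^2/2}$ we obtain
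$$\tfrac12\big(e^{c\psi_f(z,z')}+e^{c\psi_f(z',z)}\big)=e^{-c(h^2+h'^2)/2}\cosh(c\Delta)\le1.\tag{13}$$

Let $\mathbf z'$ be an independent copy of $\mathbf z^*$. Since $\xi'$ has conditional mean zero given $x'$, we have $\varphi_{f,i}(z)=c\{\mathbb E\psi_f(z,z_i')-J(f)\}$. By Jensen's inequality,
$$\mathbb Ee^{U_I(\mathbf z^*)}\le\mathbb Ee^{cW},\qquad W=\sup_f\sum_{i\in I}\{\psi_f(z_i^*,z_i')-J(f)\}.$$
Exchanging $z_i^*$ with $z_i'$ for the indices in any subset of $I$ preserves the joint law. It therefore suffices to fix the $2n$ points and bound the average of $e^{cW}$ over these $2^n$ exchanges.

Let $\epsilon=\tau/(64M)$, and choose an $\epsilon$-net $f_1,\dots,f_N$ of $B_1$ on the $2n$ inputs, with $N\le\mathcal N_2(B_1,\epsilon)$. The same net works after every exchange. Given $f\in\mathcal H_K$, let $k=\lfloor\|f\|_K\rfloor+1$. Then $J(f)\ge k\tau$ and $f/k\in B_1$. So for some $j$, the mean of $|f-kf_j|$ over the $2n$ inputs is at most $k\epsilon$.

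The function $\psi$ is $16M$-Lipschitz in each of $h,h'$, and $\pi$ is 1-Lipschitz. Replacing $f$ by $kf_j$ therefore changes $\sum_i\psi_f$ by at most $16M\cdot2nk\epsilon=nk\tau/2$, while $nJ(f)\ge nk\tau$. Consequently
$$e^{cW}\le\sum_{k\ge1}e^{-cnk\tau/2}\sum_{j=1}^N\prod_{i\in I}e^{c\psi_{kf_j}(z_i^*,z_i')}.$$
By (13), each product has average at most 1 over the exchanges. The average of $e^{cW}$ is thus at most $N\sum_{k\ge1}e^{-ck\tau/2}\le2N/(c\tau)$.

By (6) and $\log v\le v^p/p$, Lemma 9 applies with $\Lambda$ equal to a constant times $\tau^{-p}$. Since $cm\mathcal S_1\le U_{\{1,\dots,m\}}(\mathbf z)$, it gives
$$\mathcal S_1\lesssim m^{-\zeta}\big(\lambda^{-p(1+2r)}+t\big)\lesssim\lambda^{2r}t.$$
The last step uses $m^{-\zeta}\le\lambda^{2r+p(1+2r)}$, which is part of (7). ∎

## VI. ESTIMATES FOR THE TOTAL ERROR

*Proof of Theorem 3:* By Propositions 7, 8, 10 and 11, the right side of (11) is $\lesssim\lambda^{2r}t$ with confidence $1-\delta$. By Proposition 8, $V(\pi\hat f)$ is at most a constant times the left side. This is (9). ∎

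*Proof of Corollary 4:* The error never exceeds $4M^2$, so only positive exponents need proof.

For (a) and (b), put $\vartheta=\theta(r)/(2r)>0$. Since $q\le2$, (10) gives
$$\vartheta\le\zeta,\qquad(\tfrac32+2r)\vartheta\le1.\tag{14}$$
Only the third bound in (7) remains to be checked.

(b) Outside the excepted range, $\vartheta>0$ forces $p<4r$. Then (10) gives $(2r-p/2)\vartheta\le\zeta-p$. Adding $p$ times the second inequality of (14) gives $(2r+p(1+2r))\vartheta\le\zeta$, as required.

(a) By (b) we may assume $r<1/2$. The printed assumption implies (6) with the exponent $p'=(1-2r)/(1+2r)$. For this exponent the third bound in (7) reads $\vartheta\le\zeta$.

(c) In [1] the parameters are $\lambda=m^{-\theta_1}$ and $\eta=m^{-\theta_2}$. With $\nu=(q-1+\theta_2)/q$, the exponent in [1, Eqs. (47), (49)] is
$$\min\Big\{2r\theta_1,\ q(\nu-\theta_1),\ \zeta-(1-2r)\theta_1,\ 1-\nu-(\tfrac12-r)\theta_1,\ \frac{2(\zeta-p\nu)}{2+p}\Big\}.$$
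Call it $2r\vartheta>0$. The first two entries give $\theta_1\ge\vartheta$ and $\nu\ge(1+r)\vartheta$. The last three then give $\vartheta\le\zeta$, $(1+2r)\vartheta\le1$ and $(2r+p(1+2r))\vartheta\le\zeta$. These are the conditions (7). ∎

## VII. CONCLUSIONS

The learning rate of (1) follows from a comparison with ridge regression, the scalar inequality (13), one net, and the definition of $\beta$-mixing. The argument also improves the rate. For regularity at least $1/2$, Theorem 3 gives the exponent $\min\{1/2,\ \zeta/(1+2p)\}$ for all $q\in[1,2]$, whereas (10) never exceeds $q/(1+2q)\le2/5$.

For i.i.d. samples one may take $\zeta=1$ and $a=1$ in Lemma 9 and omit (8). The second bound in (7) may also be dropped, since it was used only for the drift. For regularity at least $1/2$ the exponent becomes $1/(1+2p)$. This is at least the i.i.d. exponent $1/(1+p(3/2+1/q))$ of [1, Sec. VII].

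We have not determined the best possible exponent under (6) when $p>\max\{\zeta,4r\}$.

## APPENDIX: PROOF OF PROPOSITION 5

For the stated parameters, $\theta(r)=0.98\cdot0.33=0.3234$. We construct a problem satisfying (2)–(6) with $M=s=1$. For infinitely many $m$, with probability greater than $1/10$, its error will be at least $m^{-0.31}$ for all $\eta>0$. This contradicts the claimed bound at $\delta=1/10$.

*The distribution.* For $l\ge1$ let $n_l=2^{4^l}$, $w_l=2^{-l}$ and $u_l=n_l^{-1/20}$. Let $X$ consist of a point $o$ and disjoint sets $A_l,G_l$ with $|A_l|=n_l$ and $|G_l|=n_l^2$. Put $u(o)=0$ and $u=u_l$ on $A_l\cup G_l$. Define
$$d(x,x')=u(x)+u(x')\quad(x\ne x'),\qquad K(x,x')=u(x)^2\,\mathbf 1_{x=x'}.$$
Then $X$ is compact and $K$ is a Mercer kernel.

Spread mass $n_l^{-2}$ uniformly on $A_l$ and mass $c_0w_l$ uniformly on $G_l$, where $c_0=1-\sum_ln_l^{-2}>1/2$. Let $y=\pm u_l$ with equal probabilities on $A_l$, let $y=u_lw_l/n_l$ on $G_l$, and let $y=0$ at $o$. Since $|y|\le u(x)$, (4) holds with both constants equal to 1. Condition (5) holds because
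$$\|L_K^{-1/2}f_\rho\|_{\rho_X}^2=\sum_{x\ne o}f_\rho(x)^2/u(x)^2=\sum_lw_l^2<\infty.$$

To check (6), list the points other than $o$ in decreasing order of $u$. The $j$-th point has $u\le(j/2)^{-1/40}$. Let $\epsilon<1$ and $f\in B_1$, so that $\sum_{x\neq o}f(x)^2/u(x)^2\le1$. Then $|f|\ge\epsilon$ at only $O(\epsilon^{-40/21})$ points, all among the first $O(\epsilon^{-40})$. Rounding values toward zero to multiples of $\epsilon$ gives
$$\log\mathcal N_2(B_1,\epsilon)\lesssim\epsilon^{-40/21}\log(2/\epsilon)\lesssim\epsilon^{-1.98}.$$
For $\epsilon\ge1$ the covering number is 1.

*The samples.* Time is divided into stages. Stage $l$ consists of $n_l^3$ blocks of length $n_l^4$, and all blocks are independent. With probability $n_l^{-2}$, a block repeats a single draw from $\rho$ conditioned on $x\in A_l$. Otherwise it consists of independent draws from $\rho$ conditioned on $x\notin A_l$. Every $z_i$ has law $\rho$, so (3) holds.

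The sequences $(z_i)_{i\le j}$ and $(z_i)_{i\ge j+k}$ are independent unless one block meets both. In that case its length satisfies $n_l^4>k$, and the two sequences are independent given that this block is of the second type. Their joint law is then within total variation distance $n_l^{-2}$ of a product measure, hence within $3n_l^{-2}$ of the product of its marginals. Thus $\beta(k)\le3k^{-1/2}$.

*The error.* Let $m$ be the last time of stage $l$. Drop the index $l$ from $n_l,w_l,u_l$, so that $n^7\le m\le2n^7$. Consider three events.

1. No earlier stage visits $A_l$. The earlier stages contain at most $2n^{7/4}$ samples, so this has probability at least $1-2n^{-1/4}$.
2. At least a tenth of the points of $A_l$ are visited by exactly one block of stage $l$. Each point has this property with probability $(1-n^{-3})^{n^3-1}\ge1/e$, so the event has probability at least $1/e-1/10$.
3. The set $G_l$ receives at most $10mw$ visits. This has probability at least $9/10$ by Markov's inequality. It implies that at least half the points of $G_l$ receive at most $40wn^5$ visits each.

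For large $l$, all three events hold with probability greater than $1/10$. Assume that they do.

For $q=1$ we have $\Omega_{\mathbf z}(f)=\sum_{x\ne o}|f(x)|/u(x)^2$, so (1) separates over the points of $X$. Put $T=\eta m/(2u^2)$. At a point of $A_l\cup G_l$ visited $N$ times, always with the same output $y$,
$$|\hat f(x)|=(|y|-T/N)_+,$$
and $\hat f$ vanishes at unvisited points. Truncation does not change these values.

If $T\le un^4/2$, then $|\hat f|\ge u/2$ on a tenth of $A_l$, where $f_\rho=0$. The error is then at least $u^2n^{-2}/40$.

If $T>un^4/2$, then for large $l$ we have $T\ge40wn^5\cdot uw/n$, so $\hat f=0$ on half of $G_l$. The error is then at least $w^3u^2n^{-2}/4$.

In both cases the error is at least $w^3n^{-2.1}/40$. For large $l$ this exceeds $n^{-2.17}\ge m^{-0.31}$. ∎

## REFERENCES

[1] Q. Guo, P. Ye, and B. Cai, "Convergence rate for $l^q$-coefficient regularized regression with non-i.i.d. sampling," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2817215.

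[2] H. Tong, D.-R. Chen, and F. Yang, "Least square regression with $l^p$-coefficient regularization," *Neural Comput.*, vol. 22, pp. 3221–3235, 2010.

[3] Y.-L. Feng and S.-G. Lv, "Unified approach to coefficient-based regularized regression," *Comput. Math. Appl.*, vol. 62, pp. 506–515, 2011.

[4] L. Shi, Y.-L. Feng, and D.-X. Zhou, "Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces," *Appl. Comput. Harmon. Anal.*, vol. 31, pp. 286–302, 2011.

[5] L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens, "Sparse kernel regression with coefficient-based $\ell_q$-regularization," *J. Mach. Learn. Res.*, vol. 20, no. 161, pp. 1–44, 2019.

[6] S. Smale and D.-X. Zhou, "Online learning with Markov sampling," *Anal. Appl.*, vol. 7, pp. 87–113, 2009.

[7] Z.-W. Pan and Q.-W. Xiao, "Least-square regularized regression with non-iid sampling," *J. Statist. Planning Inference*, vol. 139, pp. 3579–3587, 2009.

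[8] Z.-C. Guo and L. Shi, "Classification with non-i.i.d. sampling," *Math. Comput. Model.*, vol. 54, pp. 1347–1364, 2011.

[9] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, pp. 94–116, 1994.

[10] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015, arXiv:1502.06134.

[11] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York, NY, USA: Springer, 2002.

[12] V. Kanade, P. Rebeschini, and T. Vaškevičius, "Exponential tail local Rademacher complexity risk bounds without the Bernstein condition," arXiv:2202.11461, 2022.

[13] I. Steinwart, D. Hush, and C. Scovel, "Optimal rates for regularized least squares regression," in *Proc. COLT*, 2009.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

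[15] D. Panchenko, "Symmetrization approach to concentration inequalities for empirical processes," *Ann. Probab.*, vol. 31, pp. 2068–2081, 2003.

[16] D. Barrera and E. Gobet, "Generalization bounds for nonparametric regression with $\beta$-mixing samples," arXiv:2108.00997, 2021.
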